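# Approximation Algorithms for Non-Metric Labeling via Random PQ-Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Chekuri, Khanna, Naor, and Zosin introduced a linear program for labeling that applies to arbitrary distance functions. Its integrality gap is at most logarithmic for metrics, and it is 1 for convex distances on a line. We prove a converse: up to a polynomial loss and polylogarithmic factors, every distance function for which this LP can be rounded well, without increasing the assignment cost, is built from uniform metrics and convex distances.

Let $d$ be a symmetric distance function on $k$ labels, with distances between distinct labels in $[1,\Phi]$. No triangle inequality is assumed. Suppose that on instances whose graph is a *cycle*, the LP can be rounded with no loss on the assignment cost and a factor $\gamma$ on the separation cost. We show that $d$ is then probabilistically approximated, with distortion $(\gamma\log(2k\Phi))^{O(1)}$, by hierarchies of uniform and convex distances. On these hierarchies the gap is at most 4. This gives a single polynomial-time algorithm with ratio $(\gamma\log(2k\Phi))^{O(1)}$ on all graphs. Under the Unique Games Conjecture, it is optimal for every $d$ among guarantees of this form, up to the exponent and the logarithmic factor. If $d$ satisfies the triangle inequality up to a constant factor, the same conclusions hold for the ordinary integrality gap and approximation ratio. The exponent is a large absolute constant.

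## 1 Introduction

In the labeling problem of Kleinberg and Tardos [12] we are given a graph $G=(V,E)$ with non-negative edge weights $w$, a set $L$ of $k\ge2$ labels, assignment costs $c(u,x)\in[0,\infty]$, and a distance function $d$ on $L$. We seek a map $f:V\to L$ that minimizes $Q(f)=\mathrm{asg}(f)+\mathrm{sep}(f)$, where

$$\mathrm{asg}(f)=\sum_{u\in V}c(u,f(u)),\qquad \mathrm{sep}(f)=\sum_{(u,v)\in E}w(u,v)\,d(f(u),f(v)).$$

Throughout, a *distance function* is symmetric and vanishes exactly on the diagonal. We scale it so that $1\le d(x,y)\le\Phi$ for $x\ne y$, and we write $\Lambda=\log_2(2k\Phi)$.

For metrics the worst case is well understood. The linear program of Chekuri, Khanna, Naor, and Zosin [3] has integrality gap $O(\log k)$, by probabilistic tree approximation [1, 8]. This bound is tight [10], and the gap translates into hardness under the Unique Games Conjecture (UGC) [18].

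**Non-Metric Distances** The LP of [3] also makes sense without the triangle inequality, and the authors of [3] showed that its behavior can then be very different. It is exact for the quadratic distance $|i-j|^2$, and for every convex distance on a line. For the truncated quadratic distance $\min\{M,|i-j|^2\}$ they obtained only $O(\sqrt M)$, and they noted that some distance functions admit no bounded ratio. Which property of $d$ makes the difference?

Tree metrics do not give the answer. Any metric that dominates the quadratic distance stretches the average adjacent pair by at least $k-1$. Convex distances do not give it either, since any convex distance that dominates the uniform metric stretches the average pair by $\Omega(k)$.

Several later works bear on the question. Kumar and Koller [16] approximate non-metric distances by trees, with a guarantee that degrades with the violation of the triangle inequality. Kumar and Dokania [15] study a large class of roundings for general distances and simulate them by minimum cuts. The cost functions that can be minimized exactly have been classified [13, 20]. Constant-factor approximability has been studied for a fixed finite domain [6, 14], but that viewpoint does not distinguish among our distance functions, as each has a trivial $2\Phi$-approximation. Li and Anantharam [17] study marginal-preserving rounding for general symmetric costs, under the name *pairwise coupling ratio*, and bound it for several families of spaces. We know of no earlier structural description of the distance functions whose gap is small as a function of $k$.

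**Our Results** We use two measures of the quality of the LP. The first is its integrality gap $\alpha(d)$. The second is the *separation gap* $\beta(d)$: the least $\beta$ such that every fractional solution $X$ of every instance admits a labeling $f$ with

$$Q(f)\le \mathrm{asg}(X)+\beta\cdot\mathrm{sep}(X).$$

Clearly $\alpha\le\beta$. The roundings in [3, 12] all bound $\beta$. This guarantee is natural for Markov random fields, where assignment costs are defined only up to additive constants.

Let $\beta^\circ(d)$ be the separation gap on instances whose graph is a cycle. Let $\alpha^\circ(d)$ be the integrality gap on cycles with assignment costs in $\{0,\infty\}$. Let $C(d)\ge1$ be the least constant for which $d(x,z)\le C\,(d(x,y)+d(y,z))$ always holds. For example, $C\le2^{p-1}$ for the $p$-th power of a metric when $p\ge1$.

A *PQ-distance* is given by a rooted tree on the labels in which each node carries either a uniform or a convex distance on its children (see Section 3). Let $\mathrm{pq}(d)$ be the infimum of the numbers $\Gamma$ for which some random PQ-distance $d_T$ satisfies $d_T\ge d$ always and $\mathbf E[d_T]\le\Gamma d$. We prove the following for every distance function, with absolute constants in the exponents.

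- $\beta^\circ\le\beta\le4\,\mathrm{pq}\le(\beta^\circ\Lambda)^{O(1)}$.
- $\alpha^\circ\le\alpha\le4\,\mathrm{pq}\le(C\alpha^\circ\Lambda)^{O(1)}$.
- A randomized polynomial-time algorithm, given $d$ as part of its input, finds $f$ with $\mathbf E[Q(f)]\le\mathrm{asg}(g)+\Gamma\cdot\mathrm{sep}(g)$ for every labeling $g$, where $\Gamma=(\min\{\beta^\circ,C\alpha^\circ\}\Lambda)^{O(1)}$.
- Assuming the UGC, for each fixed rational $d$ it is NP-hard to achieve this guarantee with $\Gamma<\beta$, or an approximation ratio below $\alpha$.

Consider a family of distance functions with $\Phi\le k^{O(1)}$. Its separation gap is polylogarithmic if and only if it is polylogarithmic on cycles, and if and only if the family is approximated by random PQ-distances with polylogarithmic distortion. When $C$ is bounded, the same is true of the integrality gap.

For a metric we have $\beta^\circ\le2$: delete the lightest edge of the cycle, round the remaining path exactly, and use the triangle inequality on the deleted edge. Our theorem thus shows that a polylogarithmic gap requires only this weak consequence of the triangle inequality. Together with [10], this example also shows that a logarithmic factor is necessary. The dependence on $C$ in the second result is necessary as well (Section 5.3).

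The exponents we obtain are very large. The results are a classification, and they do not improve the ratios for the particular distances studied in [3]. The hardness statement is an adaptation of the reductions in [7, 18]; the new result is the upper bound on $\mathrm{pq}(d)$. PQ-trees are due to Booth and Lueker [2]. Our method of ordering labels is a quantitative relative of the invertible pairs used for interval graphs [9], and of seriation with errors [5].

**Outline:** Section 2 derives the consequences of a small gap on cycles. Section 3 rounds the LP on PQ-distances. Section 4, the main part of the proof, shows that a set of labels that is far from metric is close to a convex line. Section 5 treats general distance functions.

## 2 The Linear Program on Cycles

A solution $X$ of the LP of [3] consists of a distribution $\mu_u$ on $L$ for each object $u$, and a coupling $\pi_{uv}$ of $\mu_u$ and $\mu_v$ for each edge. Its cost is the sum of

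$$\mathrm{asg}(X)=\sum_{u}\sum_{x}c(u,x)\mu_u(x)\quad\text{and}\quad\mathrm{sep}(X)=\sum_{(u,v)\in E}w(u,v)\sum_{x,y}d(x,y)\pi_{uv}(x,y).$$

Call $\gamma\ge1$ *admissible* if either

**(A)** $\beta^\circ\le\gamma$, or

**(B)** $\alpha^\circ\le\gamma$ and $C\le\gamma$.

We fix an admissible $\gamma$ and put $\lambda=100\gamma^3\Lambda$. Since $\Lambda\ge2$, we have $200\le\lambda\le(\gamma\Lambda)^{O(1)}$.

A *row* is an $n$-tuple $R$ of labels, viewed as the uniform distribution on its entries. For two rows of length $n$, let $W(R,R')$ be the least average distance in a perfect matching of their entries.

**Lemma 2.1** *For any cyclic sequence of rows $R_s$ of equal length, there are random indices $I_s$ such that for every $s$,*

$$\mathbf E\,[d(R_s[I_s],R_{s+1}[I_{s+1}])]\le\gamma\,W(R_s,R_{s+1}).$$

*Under (A), each $I_s$ can be taken to be uniformly distributed.*

**Proof.** The rows and their optimal matchings form an LP solution on a cycle. (Repeat a row if there are fewer than three.) Assume (A). To a labeling $f$ associate the vector of indicators $\mathbf 1[f(u)=x]$ and distances $d(f(u),f(v))$. Some convex combination of these vectors is coordinatewise at most the vector of numbers $\mu_u(x)$ and $\gamma W(R_s,R_{s+1})$. Otherwise a separating hyperplane gives non-negative $c$ and $w$ that contradict $\beta^\circ\le\gamma$. The marginals of this random labeling are at most $\mu_u$, and hence equal to $\mu_u$. Choose $I_s$ uniformly among the positions that hold the selected label.

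Under (B), argue in the same way using only the distance coordinates, and only labelings that select an entry of each row. □

We use the lemma to show that the index rarely changes between suitable consecutive rows.

**Lemma 2.2** *Let $R,R'$ be adjacent in the cyclic sequence, in either order, with indices $I,I'$. Let $H>0$. Suppose that $d(R[i],R'[i])\le e$ for all $i$, and $d(R[i],R'[j])\ge(j-i)H$ for all $i<j$. Then $\mathbf{Pr}[I\ne I']\le\lambda e/H$.*

**Proof.** The expected distance between the selected labels is at most $\gamma e$. Under (A) we have $\mathbf E[I]=\mathbf E[I']$, so

$$\mathbf{Pr}[I\ne I']\le\mathbf E|I-I'|=2\,\mathbf E\,(I'-I)_+\le2\gamma e/H.$$

Under (B) we may assume $e\le H/(4\gamma^2)$, since otherwise the bound exceeds 1. For $i<j$ we have $H\le d(R[i],R'[j])\le\gamma^2(2e+d(R[j],R'[i]))$. Thus different indices always give distance at least $H/(2\gamma^2)$, and $\mathbf{Pr}[I\ne I']\le2\gamma^3e/H$. □

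**Moving pairs:** Fix $S\subseteq L$. The length of a walk in $S$ is the sum of the distances of its steps. Let $\rho=\rho_S$ be the resulting shortest-path metric, so $\rho\le d$.

A *move* changes one coordinate of an ordered pair of labels of $S$. For $x\ne x'$, the moves $(x,y)\to(x',y)$ and $(y,x)\to(y,x')$ have cost

$$\frac{d(x,x')}{\max\{d(x,y),\,d(x',y)\}}.$$

Let $q$ be the shortest-path metric that these costs define on $S\times S$. Exchanging the two coordinates is an isometry of $q$.

**Lemma 2.3**

*(a) If $x\ne y$, then $q((x,y),(y,x))\ge1/\lambda$.*

*(b) Suppose a walk from $z$ to $z'$ has length $\ell$, and each of its steps has an end at distance at least $\tau$ from $y$. Then $q((z,y),(z',y))\le\ell/\tau$.*

*(c) If $x\neq y$ and $\rho(z,\{x,y\})\le\varepsilon^2d(x,y)$, then $(x,y)$ is within $q$-distance $2\varepsilon$ of $(z,y)$ or of $(x,z)$.*

**Proof.** (a) Regard a sequence of moves from $(x,y)$ to $(y,x)$ as a cyclic sequence of rows. The closing edge has $W=0$. The first and last rows therefore select the same label, and hence different indices. By Lemma 2.2, each move changes the index with probability at most $\lambda$ times its cost.

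(b) Move the first coordinate along the walk.

(c) Take a shortest walk from $\{x,y\}$ to $z$. Let $p$ be its last label within distance $\varepsilon d(x,y)$ of $x$ or of $y$, say of $x$. The move to $(p,y)$ costs at most $\varepsilon$. By (b), continuing to $(z,y)$ costs at most $\varepsilon$. □

## 3 Uniform Distances, Convex Distances, and PQ-Trees

Let $Y$ be a linearly ordered set. Give a non-negative weight to each interval of $Y$ that has at least two elements. Let $m(x,y)$ be the total weight of the intervals contained in the closed interval between $x$ and $y$. We call such a function $m$ *convex*.

The convex distances of [3] have this form, because $(|i-j|-s)_+$ counts the subintervals of length $s+1$. Convex functions are closed under non-negative combinations and under restriction to subsets. They satisfy $m(x,z)\ge m(x,y)+m(y,z)$ for $x\le y\le z$.

We use two known roundings, both of which preserve marginals. The rounding of Kleinberg and Tardos [12] gives $u$ and $v$ different labels with probability at most $\sum_x|\mu_u(x)-\mu_v(x)|$. It therefore loses a factor of at most 2 on a uniform distance. The threshold rounding of [3] gives every object the $\theta$-quantile of its distribution, for one uniform $\theta\in[0,1]$. For $x<y$ it satisfies

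$$\mathbf{Pr}[f(u)\le x,\ f(v)\ge y]=\big(\mu_u(\{z\le x\})-\mu_v(\{z<y\})\big)_+ .$$

Every coupling gives this event at least that probability. Hence threshold rounding loses nothing on a convex function.

A *PQ-tree* $T$ is a rooted tree with leaf set $L$ in which every internal node carries a function on pairs of its children. At a *P-node* the function is constant on distinct pairs. At a *Q-node* it is convex for some order of the children. For $x\ne y$, let $d_T(x,y)$ be the value, at their least common ancestor, of the two children that contain them. We require the following.

> The value of two distinct children is at least 4 times the $d_T$-diameter of either child.

We call $d_T$ a *PQ-distance*.

**The rounding procedure:** At the root, each $\mu_u$ induces a distribution on the children. Round these distributions by the Kleinberg–Tardos procedure at a P-node, and by threshold rounding at a Q-node. In each child, independently, recursively round the conditional distributions. An object takes its label from the child it selected.

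**Theorem 1** *The procedure preserves marginals. For every coupling $\pi$ of $\mu_u$ and $\mu_v$, it satisfies $\mathbf E[d_T(f(u),f(v))]\le4\,\mathbf E_\pi[d_T]$. Consequently $\beta(d)\le4\,\mathrm{pq}(d)$ for every $d$.*

**Proof.** The claim about marginals is immediate. For the inequality we use induction on the tree. Write $\mathbf E_\pi[d_T]=A_{\rm in}+A_{\rm out}$, where $A_{\rm out}$ comes from the pairs lying in different children of the root. The event that $u$ and $v$ select different children contributes at most $2A_{\rm out}$.

Fix a child $B$ that both objects can select, and let $p=\max\{\mu_u(B),\mu_v(B)\}$. Let $z_B$ be the $\pi$-mass of the pairs with exactly one label in $B$. The restriction of $\pi/p$ to $B\times B$ extends to a coupling of the two conditional distributions, by adding mass at most $z_B/p$. Both objects select $B$ with probability at most $p$. By induction, this event contributes at most

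$$4\Big(\sum_{x,y\in B}\pi(x,y)d_T(x,y)+z_B\operatorname{diam}_T(B)\Big).$$

The requirement on diameters gives $\sum_Bz_B\operatorname{diam}_T(B)\le A_{\rm out}/2$. The total is therefore at most $2A_{\rm out}+4A_{\rm in}+2A_{\rm out}$. For the last statement, round with respect to a random $d_T\ge d$. □

We also need a standard random partition, due to Bartal [1].

**Lemma 3.1** *For $S\subseteq L$ and $\Delta>0$, one can sample a partition of $S$ in which every cluster $U$ has $\rho_U$-diameter at most $\Delta$, and any $x,y\in S$ are separated with probability at most $\lambda d(x,y)/\Delta$.*

**Proof.** Repeatedly remove a ball around a remaining label, in the path metric of the remaining labels. Choose its radius exponentially with rate $2\ln(2k)/\Delta$. By memorylessness, $x$ and $y$ are separated with probability at most the rate times $d(x,y)$. All radii are at most $\Delta/2$ with probability at least $1/2$, and we condition on this event. □

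## 4 Long Sets of Labels

In this section $S$ is a set of at least two labels. Its $d$-diameter is $D=d(a,b)$, and its $\rho_S$-diameter is $\delta$. We assume that

$$\delta\le\lambda^{-1401}D.$$

Thus $S$ contains two distant labels, although any two of its labels are joined by a short walk. The following lemma supplies the Q-nodes of our trees.

**Lemma 4.1** *There is an absolute constant $c_0\ge701$ such that the following holds with $P=\lambda^{c_0}$. One can sample in polynomial time an ordered partition of $S$ into parts, called beads, and convex functions $M_1,M_2$ on the beads, with these properties. Here $B(x)$ denotes the bead of $x$.*

*(a) If $B(x)\ne B(x')$, then $d(x,x')\le M_1(B(x),B(x'))$ and $\operatorname{diam}B(x)\le M_2(B(x),B(x'))$.*

*(b) Always $M_1\le PD$ and $M_2\le P\delta$, and every bead has diameter at most $P\delta$.*

*(c) $\mathbf E[(M_1+M_2)(B(x),B(x'))]\le P\,d(x,x')$ for all $x,x'\in S$.*

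We first give some intuition. A pair that can be moved cheaply to $(a,b)$ inherits an orientation, because reversing $(a,b)$ is expensive. We show that these orientations extend to a linear order. Next we show that $d$ is nearly convex on the oriented pairs. Otherwise a row of labels could be advanced along the order and then returned cheaply to its start, giving a cycle with a large gap. Finally, labels that are not oriented relative to one another look alike from the rest of $S$, and we group such labels into beads.

### 4.1 Ordering the Labels

Put $h(x,y)=q((x,y),(a,b))$. By Lemma 2.3(a) and symmetry,

$$h(x,y)+h(y,x)\ge1/\lambda\qquad\text{for all }x,y\in S.\tag{1}$$

**Lemma 4.2** *Let $\lambda^{-20}\le\varepsilon\le1$ and $h(x,y)\le\varepsilon^2$. Then $\min\{h(x,z),h(z,y)\}\le3\varepsilon$ for every $z\in S$.*

**Proof.** Follow a cheapest sequence of moves from $(a,b)$ to $(x,y)$. We show that at each state the corresponding minimum is at most $2\varepsilon$ plus $1/\varepsilon$ times the cost spent so far. At $(a,b)$ this is Lemma 2.3(c).

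Consider a move $(x_1,y_1)\to(x_2,y_1)$; the other coordinate is symmetric. Let $M=\max_i d(x_i,y_1)$. If $\max_i d(x_i,z)\ge\varepsilon M$, then the move $(x_1,z)\to(x_2,z)$ costs at most $1/\varepsilon$ times as much, and the claim persists. Otherwise, take the state that attains $M$ and move its first coordinate to $z$. This costs at most $\varepsilon$, so $h(z,y_1)\le\varepsilon^2+\varepsilon\le2\varepsilon$. □

**Lemma 4.3** *There is a linear order on $S$ such that*

$$h(x,y)\le\lambda^{-4}\quad\Longrightarrow\quad x<y.\tag{2}$$

**Proof.** It suffices to show that the relation on the left is acyclic. For a chain $x_1,x_2,\dots$ in this relation, we prove by induction that $h(x_1,x_j)\le3\lambda^{-2}$ for $j\ge2$. The case $j=2$ is immediate. For larger $j$, apply Lemma 4.2 to $(x_{j-1},x_j)$ with $z=x_1$. The alternative $h(x_{j-1},x_1)\le3\lambda^{-2}$ is excluded by (1) and the induction hypothesis. A cycle would now give $h(x_1,x_1)\le3\lambda^{-2}$, contrary to (1). □

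Fix such an order. Reversing it and exchanging $a$ and $b$ preserves (2), so each statement below has a mirror image.

Call $(x,y)$ *rigid* if $h(x,y)\le\lambda^{-40}$. Call an interval *heavy* if it contains both labels of a rigid pair. For $x\le y$ put

$$d_*[x,y]=\min_{x'\le x,\ y'\ge y}d(x',y'),\qquad\rho_*[x,y]=\min_{x'\le x,\ y'\ge y}\rho(x',y').$$

Both are monotone under inclusion. On heavy intervals, $1\le\rho_*\le d_*\le\Phi$.

**Lemma 4.4** *Let $[x,y]$ be heavy. Then:*

*(a) $h(x,y)\le\lambda^{-5}$;*

*(b) $d(x,y)\le\lambda^{10}d_*[x,y]$;*

*(c) some walk from $x$ to $y$ inside $[x,y]$ has length at most $\lambda^{11}\rho_*[x,y]$.*

**Proof.** (a) Let $(l,r)$ be a rigid pair in $[x,y]$. Apply Lemma 4.2 to $(l,r)$ and $x$. Since $x\le l$, (2) excludes one alternative, and so $h(x,r)\le3\lambda^{-20}\le\lambda^{-18}$. The same argument for $(x,r)$ and $y$ gives $h(x,y)\le3\lambda^{-9}$.

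(b) Let $x'\le x$ and $y'\ge y$. If $d(x,y)>\lambda^5d(x',y)$, the move $(x,y)\to(x,x')$ gives $h(x,x')\le2\lambda^{-5}$, contrary to (2). The mirror argument gives $d(x',y)\le\lambda^5d(x',y')$.

(c) Take a walk of length $\ell=\rho_*[x,y]$ from some $x'\le x$ to some $y'\ge y$. Let $p$ be its last label with $d(x,p)<\lambda^5\ell$, or its first label if there is none. By Lemma 2.3(b) and part (a) for $[x,y']$, every label $z$ from $p$ onward has $h(x,z)\le2\lambda^{-5}$, and hence $z>x$. In particular $p\ne x'$, so $d(x,p)<\lambda^5\ell$.

Replace the part before $p$ by a step from $x$ to $p$. The new walk never goes below $x$, and its length is at most $(\lambda^5+1)\ell$. The mirror operation makes it end at $y$ without going above $y$. The final length is at most $(\lambda^5+1)^2\ell\le\lambda^{11}\ell$. □

### 4.2 A Convex Function for the Rigid Pairs

A *ladder* of height $t$ with $N$ steps is a sequence of *rungs* $l_i\le r_i$, $0\le i\le N$, such that:

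- $d(l_i,r_i)\le\lambda^{-18}t$ for all $i$;
- $[l_{i-1},r_i]$ is heavy and $d_*[l_{i-1},r_i]\ge t$ for $1\le i\le N$.

No rung contains $[l_{i-1},r_i]$, so both $l_i$ and $r_i$ increase strictly. Step $i$ is *closed* if $l_i\le r_{i-1}$, and *open* otherwise. Our goal is to show that the distance across a ladder grows linearly with $N$.

**Lemma 4.5** *Consider a ladder with $N\ge1$ steps, all closed.*

*(a) $Nt\le\lambda^{11}d_*[l_0,r_N]$.*

*(b) If every $[r_{i-1},r_i]$ is heavy and has $d_*\ge\tau$, then $N\tau\le\lambda^{11}d_*[r_0,r_N]$.*

**Proof.** We first show that $d(l_i,r_{i-1})\le\lambda^{-13}t$. Otherwise each of the moves

$$(l_{i-1},r_i)\to(r_{i-1},r_i)\to(r_{i-1},l_i)$$

costs at most $\lambda^{-5}$. Then $h(r_{i-1},l_i)\le3\lambda^{-5}$, and by (2) the step is open.

We use induction on $N$. The case $N=1$ is immediate. Let $N\ge2$ and $n=\lfloor N/2\rfloor\ge N/3$. Consider the following rows, indexed by $0\le j<n$:

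$$R_0=(l_{2j}),\quad R_1=(r_{2j}),\quad R_2=(l_{2j+1}),\quad R_3=(r_{2j+1}),\quad R_4=(l_{2j+2}),\quad R_5=(r_{2j+2}).$$

In two consecutive rows, entries with the same index are within distance $\lambda^{-13}t$. For $j<j'$, entry $j$ of the $l$-row and entry $j'$ of the $r$-row span a subladder with at least $j'-j$ steps and fewer than $N$ steps. By induction their distance is at least $(j'-j)\lambda^{-11}t$. By Lemma 2.2, each of these five edges changes the index with probability at most $1/\lambda$. So with probability at least $1/2$ none of them does.

For (a), close the cycle with the edge from $R_5$ to $R_0$. Equal indices give distance at least $t$ on this edge. On the other hand, we may match $l_{2j}$ to $r_{2j}$ for $1\le j<n$, and $l_0$ to $r_{2n}$. Lemmas 2.1 and 4.4(b) give

$$t/2\le\gamma\big(\lambda^{-18}t+\lambda^{10}d_*[l_0,r_N]/n\big).$$

Hence $Nt\le12\gamma\lambda^{10}d_*[l_0,r_N]$, which proves (a).

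For (b), use the cycle $R_1,\dots,R_5$. On its closing edge equal indices give distance at least $\tau$, while $W(R_1,R_5)\le d(r_0,r_{2n})/n$. Thus $\tau/2\le\gamma\lambda^{10}d_*[r_0,r_N]/n$. □

Intervals are *non-overlapping* if any two share at most an endpoint. For a heavy interval $J$, let $\mathrm{Var}(J)$ be the maximum of $\sum_jd_*(Z_j)$ over families of non-overlapping heavy intervals $Z_j\subseteq J$.

**Lemma 4.6** *Every ladder with $N\ge1$ steps satisfies $Nt\le3\lambda^{11}\mathrm{Var}[l_0,r_N]$.*

**Proof.** Divide the steps into pieces, each a maximal run of closed steps or a single open step. A piece with $n$ steps spans a heavy interval with $d_*\ge\lambda^{-11}nt$, by Lemma 4.5(a) or by definition. Among any two consecutive pieces there is an open step. Hence the spans of every third piece are disjoint. □

It remains to bound $\mathrm{Var}(J)$ in terms of $d_*(J)$. We begin with the corresponding sum for $\rho_*$.

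**Lemma 4.7** *For non-overlapping heavy intervals $Z_j\subseteq J$,*

$$\sum_j\rho_*(Z_j)\le\lambda^{14}d_*(J)+\lambda^{-14}\mathrm{Var}(J).$$

**Proof.** Group the intervals into at most $\Lambda$ classes according to $\lfloor\log_2\rho_*\rfloor$. It then suffices to prove the following: if $Z_1,\dots,Z_N$, listed from left to right, all have $\rho_*\ge\tau\ge1$, then

$$N\tau\le\lambda^{13}d_*(J)+\lambda^{-15}\mathrm{Var}(J).\tag{3}$$

Put $\Theta=\lambda^{38}\tau$. Since $\tau\le\delta$, we have $\Theta\le D$. For $1<j<N$, let $U_j$ be the smallest interval containing $Z_{j-1}$ and $Z_{j+1}$. A walk of length less than $\tau$ that starts in $Z_j$ stays in $U_j$, because it cannot cross $Z_{j-1}$ or $Z_{j+1}$.

Start from a rigid pair in $Z_j$ and follow a cheapest sequence of moves to $(a,b)$. All its states are rigid. Stop at the first state whose two labels are at distance at least $\Theta$. Before the last move, the coordinates travel a total distance of at most $\lambda^{-40}\Theta<\tau$. So they remain in $U_j$ until that move.

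Suppose the stopping state also lies in $U_j$. Then $d_*(U_j)\ge\lambda^{-10}\Theta$ by Lemma 4.4(b). The intervals $U_j$ with a fixed value of $j$ modulo 3 are non-overlapping. Hence this happens for at most $3\lambda^{10}\mathrm{Var}(J)/\Theta$ indices.

For any other index, up to mirror image, the last move is $(x_j,y_j)\to(w_j,y_j)$. Here $x_j,y_j\in U_j$, the label $w_j$ lies to the left of $U_j$, and

$$d(w_j,y_j)\ge\Theta,\qquad d(w_j,x_j)\le\lambda^{-40}d(w_j,y_j).$$

Classify these indices by four things: the coordinate that moved, the value of $j$ modulo 4, whether $w_j\in J$, and the number $T\in\{\Theta,2\Theta,4\Theta,\dots\}$ with $T\le d(w_j,y_j)<2T$. There are at most $16\Lambda\le\lambda$ classes.

Consider a class with $n+1\ge2$ members. The rungs $(w_j,x_j)$ form a ladder of height $\lambda^{-10}T$. Indeed, $d(w_j,x_j)\le2\lambda^{-40}T$, and for consecutive members $j<j'$ the interval $[w_j,x_{j'}]$ contains the rigid pair $(w_j,y_j)$. There are two cases.

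- The $w_j$ lie in $J$. Lemma 4.6 gives $n\le3\lambda^{21}\mathrm{Var}(J)/\Theta$.
- The $w_j$ lie to the left of $J$. Then every step is closed. Also $[x_j,x_{j'}]$ contains $Z_{j+2}$, which is heavy and has $d_*\ge\tau$. Lemma 4.5(b) gives $n\le\lambda^{11}d_*(J)/\tau$.

Adding up, we get

$$N\le2+3\lambda^{10}\frac{\mathrm{Var}(J)}\Theta+\lambda\Big(1+3\lambda^{21}\frac{\mathrm{Var}(J)}\Theta+\lambda^{11}\frac{d_*(J)}\tau\Big).$$

Since $\tau\le d_*(J)$, this implies (3). □

**Lemma 4.8** *Every heavy interval $J$ satisfies $\mathrm{Var}(J)\le\lambda^{28}d_*(J)$. Hence every ladder satisfies $Nt\le\lambda^{40}d_*[l_0,r_N]$.*

**Proof.** Group an optimal family according to $\lfloor\log_2d_*\rfloor$. This gives $N$ non-overlapping heavy intervals in $J$, each with $d_*\ge t$, such that $\mathrm{Var}(J)\le\lambda Nt$. If $N=1$ we are done. Otherwise enlarge them to consecutive intervals $Z_i=[p_{i-1},p_i]\subseteq J$, and let $n=\lfloor N/2\rfloor$.

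We build a cyclic sequence of rows, starting from $(p_0,p_2,\dots,p_{2n-2})$. In the first phase we move the entries to $(p_1,p_3,\dots,p_{2n-1})$, one step of one entry at a time, along the walks of Lemma 4.4(c). In the second phase we move them in the same way to $(p_2,p_4,\dots,p_{2n})$. One further edge returns to the first row.

Within a phase, entries with different indices are separated by an entire interval $Z_i$. So a change of index incurs distance at least $t$. If the index never changes during the two phases, the closing edge incurs distance at least $t$. Summing Lemma 2.1 over the cycle gives

$$t\le\frac\gamma n\Big(\lambda^{11}\sum_i\rho_*(Z_i)+\lambda^{10}d_*(J)\Big).$$

By Lemma 4.7,

$$\mathrm{Var}(J)\le3\lambda nt\le\lambda^{13}\big((\lambda^{14}+1)d_*(J)+\lambda^{-14}\mathrm{Var}(J)\big).$$

Rearranging proves the first statement. The second follows from Lemma 4.6. □

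**Lemma 4.9** *One can compute a convex function $m$ on $S$ such that $m\le\lambda^{51}d$ on all pairs and $m\ge d$ on rigid pairs.*

**Proof.** Fix a power of two $t\in[1,\Phi]$. Among the heavy intervals with $d_*\ge t$, list the inclusion-minimal ones from left to right. Divide the list greedily into consecutive groups. A group is extended as long as its common intersection is non-empty and has $d_*>\lambda^{-18}t$. Call this intersection the *core* of the group. Both endpoints of the cores increase along the list.

Let $[x_g,y_g]$ be the first interval of group $g$. Since the group could not be extended, there is a rung $l_g\le r_g$ with

$$l_g\le x_{g+1},\qquad r_g\ge y_g,\qquad d(l_g,r_g)\le\lambda^{-18}t.$$

(If $y_g<x_{g+1}$, take $l_g=r_g=y_g$.) These rungs form a ladder of height $t$, because $[l_{g-1},r_g]\supseteq[x_g,y_g]$.

Let $N_t(x,y)$ be the number of cores contained in $[x,y]$. Suppose they belong to groups $g,\dots,g'$ with $g<g'$. No rung contains a core, so $l_g>x$ and $r_{g'-1}<y$. Applying Lemma 4.8 to rungs $g,\dots,g'-1$ gives $N_t(x,y)\le2+\lambda^{40}d(x,y)/t$. Also $N_t(x,y)=0$ unless $t<\lambda^{18}d(x,y)$. In all cases $tN_t\le2\lambda^{40}d$.

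Put $m=2\lambda^{10}\sum_ttN_t$. This function is convex, and $m\le4\Lambda\lambda^{50}d\le\lambda^{51}d$. For a rigid pair $(x,y)$, choose $t$ with $t\le d_*[x,y]<2t$. Then $N_t(x,y)\ge1$, so $m(x,y)\ge2\lambda^{10}t\ge d(x,y)$ by Lemma 4.4(b). □

### 4.3 Forming the Beads

For $\Delta>0$ define

$$\theta_\Delta(x,y)=\max_{w\in S}\Big|\log_\lambda\frac{d(w,x)+\Delta}{d(w,y)+\Delta}\Big|.$$

This is a pseudometric on $S$. Replacing $\Delta$ by $\Delta'\ge\Delta$ does not increase it, and decreases it by at most $\log_\lambda(\Delta'/\Delta)$. Taking $w=x$ gives $d(x,y)<\lambda^{\theta_\Delta(x,y)}\Delta$.

Let $\bar q$ be the metric on unordered pairs obtained by minimizing $q$ over their orientations. An unordered pair is rigid if one of its orientations is.

**Lemma 4.10** *Suppose $x,y,x',y'$ have pairwise $\rho$-distances at most $\Delta$, and $\theta_\Delta(x,y),\theta_\Delta(x',y')\ge300$. Then $\bar q(\{x,y\},\{x',y'\})\le\lambda^{-49}$.*

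**Proof.** Put $G_w(z)=\log_\lambda(d(w,z)+\Delta)$ and $\varepsilon=2\lambda^{-50}$. Say that $w$ *splits* a pair if its two values of $G_w$ differ by at least 100.

First let $\{x_1,y_1\}$ and $\{x_2,y_2\}$ be pairs among the four labels that are split by the same $w$, with $G_w(y_i)>G_w(x_i)$. Then $d(w,x_i)+\Delta\le\varepsilon^2d(w,y_i)$, so $\{x_i,y_i\}$ is within $\varepsilon^2$ of $\{w,y_i\}$. By Lemma 2.3(c), each of $\{w,y_1\}$ and $\{w,y_2\}$ is within $2\varepsilon$ of the other or of $\{y_1,y_2\}$. The two original pairs are therefore within $6\varepsilon$.

Now let $w$ attain $\theta_\Delta(x,y)$ and let $w'$ attain $\theta_\Delta(x',y')$. Since $12\varepsilon\le\lambda^{-49}$, it suffices to find a pair split by both. Suppose neither $\{x,y\}$ nor $\{x',y'\}$ is such a pair. Then $G_{w'}(x)$ and $G_{w'}(y)$ differ by less than 100, while $G_{w'}(x')$ and $G_{w'}(y')$ differ by at least 300. So $w'$ splits one of $x',y'$ from both $x$ and $y$. Likewise $w$ splits one of $x,y$ from both $x'$ and $y'$. These two labels form the required pair. □

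The *scales* are $\frac12,1,2,\dots,\Delta_{\max}$, where $\Delta_{\max}$ is the least power of two that is at least $\delta$. There are at most $\Lambda$ of them. A label $x$ is *flat* at scale $\Delta$ if $\theta_\Delta(x,z)\le700$ whenever $\rho(x,z)\le\Delta$. Every label is flat at scale $\frac12$. No label is flat at scale $\Delta_{\max}$, because $\theta_{\Delta_{\max}}(a,b)>1400$. Let $s(x)$ be the largest scale at which $x$ is flat.

**Lemma 4.11** *If $\theta_{s(x)}(x,y)>700$, then $\{x,y\}$ is rigid. In particular, this holds if $d(x,y)\ge\lambda^{700}s(x)$.*

**Proof.** Write $s=s(x)$. For each scale $\Delta>s$, choose $z_\Delta$ with $\rho(x,z_\Delta)\le\Delta$ and $\theta_\Delta(x,z_\Delta)>700$. Lemma 4.10 applies to $\{x,z_\Delta\}$ and $\{x,z_{2\Delta}\}$ with parameter $4\Delta$. It also applies to $\{x,z_{\Delta_{\max}}\}$ and $\{a,b\}$. Summing over the scales gives

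$$\bar q(\{x,z_\Delta\},\{a,b\})\le\lambda^{-48}\qquad\text{for all scales }\Delta>s.$$

Let $r=\rho(x,y)$. If $r\le\lambda^{50}s$, apply Lemma 4.10 to $\{x,y\}$ and $\{x,z_{2s}\}$ with parameter $\lambda^{51}s$.

Otherwise choose the scale $\Delta$ with $\lambda^{-50}r<\Delta\le2\lambda^{-50}r$. Then $\Delta>s$; put $z=z_\Delta$. We have $\theta_{2r}(x,z)\ge649$, so one of $\{x,y\}$ and $\{z,y\}$ has $\theta_{2r}\ge300$. By Lemma 4.10 that pair is within $\lambda^{-49}$ of $\{x,z\}$. A shortest walk from $x$ to $z$ stays at distance at least $r/2$ from $y$. By Lemma 2.3(b), the pairs $\{x,y\}$ and $\{z,y\}$ are within $4\lambda^{-50}$ of each other.

In both cases $\bar q(\{x,y\},\{a,b\})\le\lambda^{-47}$. □

**The partition:** For each scale $\Delta$ let $F_\Delta=\{x:s(x)=\Delta\}$. Let $Y_\Delta$ be a maximal subset of $F_\Delta$ whose distinct members have $\theta_\Delta>700$, and let $Y=\bigcup_\Delta Y_\Delta$. Any two members of $Y_\Delta$ form a rigid pair. By flatness, their distance exceeds $\Delta$.

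For each $\Delta$, sample a partition of $S$ from Lemma 3.1 with parameter $\Delta/2$. A cluster is *active* if it is within $\rho$-distance $\Delta/2$ of some $z\in F_\Delta$. All its labels are then within $\theta_\Delta$-distance 700 of $z$, and hence within 1400 of a single member of $Y_\Delta$. Fix such a member as the representative of the cluster.

Let $\sigma(x)$ be the largest scale at which the cluster of $x$ is active. It exists, since that cluster is active at scale $s(x)$. Let $\varphi(x)$ be the corresponding representative. The beads are the non-empty fibers of $\varphi$, ordered as their representatives are. By construction,

$$s(\varphi(x))=\sigma(x),\qquad\theta_{\sigma(x)}(x,\varphi(x))\le1400,\tag{4}$$

$$\rho(x,z)>s(z)/2\quad\text{whenever }s(z)>\sigma(x).\tag{5}$$

If $\varphi(x)\ne\varphi(x')$, then $x$ and $x'$ are separated at scale $\max\{\sigma(x),\sigma(x')\}$. Summing Lemma 3.1 over the scales gives

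$$\mathbf E\big[(\sigma(x)+\sigma(x'))\,\mathbf 1[\varphi(x)\ne\varphi(x')]\big]\le4\Lambda\lambda\,d(x,x').\tag{6}$$

**Proof of Lemma 4.1.** We write $A\lesssim B$ if $A\le\lambda^cB$ for an absolute constant $c$. Let $m$ be given by Lemma 4.9. Let $\kappa$ be the line metric on $Y$ in which consecutive labels $z,z'$ are at distance $s(z)+s(z')$. Both functions are convex on $Y$.

Let $y<y'$ be in $Y$, and let $n_\Delta=|Y_\Delta\cap[y,y']|$. Consecutive members of $Y_\Delta$ have $m\ge d>\Delta$. By superadditivity, $(n_\Delta-1)\Delta\le m(y,y')$. Summing over the scales gives

$$\kappa(y,y')\lesssim d(y,y')+\max\{s(z):z\in Y\cap[y,y']\}.\tag{7}$$

Now suppose that $y=\varphi(x)$ and $y'=\varphi(x')$, and put $\sigma=\sigma(x)+\sigma(x')$. Applying (4) twice, with $w=x'$ and then with $w=y$, gives

$$d(x,x')+\sigma\ \lesssim\ d(y,y')+\sigma\ \lesssim\ d(x,x')+\sigma.\tag{8}$$

Let $z\in Y\cap[y,y']$ have $s(z)>\sigma$. If $\{y,z\}$ is rigid, then $d(y,z)\le\lambda^{10}d(y,y')$ by Lemma 4.4(b). Otherwise $d(y,z)\le\lambda^{700}\sigma$ by Lemma 4.11. By (5) and (4),

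$$s(z)/2<\rho(x,z)\le d(x,y)+d(y,z)\lesssim d(y,y')+\sigma.$$

Together with (7), (8) and Lemma 4.9, this yields $(m+\kappa)(y,y')\lesssim d(x,x')+\sigma$. By (6),

$$\mathbf E[(m+\kappa)(\varphi(x),\varphi(x'))]\lesssim d(x,x').\tag{9}$$

For the lower bounds, note that $\kappa(y,y')\ge\sigma$. We have $d(y,y')\le m(y,y')$ if the pair is rigid, and $d(y,y')\le\lambda^{700}\sigma$ otherwise. By (8), $d(x,x')\lesssim(m+\kappa)(y,y')$. By (4), the bead of $x$ has diameter at most $\lambda^{2800}\sigma(x)$. Hence (a) holds for

$$M_1=\lambda^c(m+\kappa),\qquad M_2=\lambda^c\kappa,$$

with a suitable absolute constant $c$. Property (c) follows from (9).

For (b), note that $m\lesssim D$ and that all scales are at most $2\delta$. It remains to show that $\kappa\lesssim\delta$. For any $y,y'\in Y$,

$$\kappa(y,y')\le\kappa(y,\varphi(y))+\kappa(\varphi(y),\varphi(y'))+\kappa(\varphi(y'),y').$$

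The two outer terms are $\lesssim\delta$ by (7) and (4). The middle term has expectation $\lesssim\delta$, by summing (9) along a shortest walk from $y$ to $y'$. The left side is not random, so $\kappa(y,y')\lesssim\delta$.

The construction uses shortest paths on labels and on pairs of labels, a topological sort, greedy selections, and Lemma 3.1. It therefore takes polynomial time. □

## 5 General Distance Functions

### 5.1 Integrality Gap on General Distance Functions

**Theorem 2** *Let $d$ be a distance function and let $\gamma$ be admissible for $d$. Given $d$ and $\gamma$, one can sample in polynomial time a PQ-distance $d_T\ge d$ with*

$$\mathbf E[d_T(x,y)]\le(\gamma\Lambda)^{O(1)}d(x,y)\qquad\text{for all }x,y\in L.$$

**Proof.** Take $P$ from Lemma 4.1 and put $K=32P^2\ge\lambda^{1401}$. A set $S$ of diameter $D>0$ is *long* if its $\rho_S$-diameter is at most $D/K$. We build a tree for $S$ recursively, starting from $S=L$. Singletons are leaves.

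- If $S$ is long, create a Q-node. Its children are the beads of Lemma 4.1, and its function is $M_1+32PM_2$.
- Otherwise, create a P-node with value $8PD$. Its children are the clusters of Lemma 3.1 with parameter $D/(4K)$.

A child of a Q-node has diameter at most $PD/K\le D/4$. A child of a P-node either has diameter at most $D/4$ or is long. So the diameter falls by a factor of 4 within every two levels, and the depth is at most $\Lambda$.

We show by induction that the tree is a PQ-tree whose diameter is at most $2PD$ when $S$ is long, and at most $8PD$ in general.

At a Q-node, Lemma 4.1(b) bounds the function by $PD+32P^2D/K=2PD$. By Lemma 4.1(a), the value between a bead $B$ and any other bead is at least $32P\operatorname{diam}B$. By induction this is at least $4\operatorname{diam}_TB$. At a P-node, every child has $d_T$-diameter at most $2PD$, since it is long or has diameter at most $D/4$. So the value $8PD$ suffices.

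Domination follows from Lemma 4.1(a) at Q-nodes, and it is immediate at P-nodes.

Finally, condition on $x$ and $y$ reaching a node together. The expected value charged to them at this node is at most $32P^2d(x,y)$ for a Q-node. For a P-node it is at most $8PD\cdot4K\lambda\,d(x,y)/D$. Summing over the levels gives $\mathbf E[d_T(x,y)]\le32PK\lambda\Lambda\,d(x,y)=\lambda^{O(1)}d(x,y)$. □

Both $\beta^\circ$ and $C\alpha^\circ$ are admissible. Theorems 1 and 2 therefore give the classification.

**Theorem 3** *Every distance function satisfies*

$$\beta^\circ\le\beta\le4\,\mathrm{pq}\le(\beta^\circ\Lambda)^{O(1)}\qquad\text{and}\qquad\alpha^\circ\le\alpha\le4\,\mathrm{pq}\le(C\alpha^\circ\Lambda)^{O(1)}.$$

**Theorem 4** *There is a randomized polynomial-time algorithm that, given any distance function and any instance, finds a labeling $f$ such that for every labeling $g$,*

$$\mathbf E[Q(f)]\le\mathrm{asg}(g)+(\min\{\beta^\circ,C\alpha^\circ\}\,\Lambda)^{O(1)}\,\mathrm{sep}(g).$$

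**Proof.** The Kleinberg–Tardos rounding shows that $\beta\le2\Phi$. Try every power of two $\gamma\in[1,4\Phi]$. For each, run the construction of Theorem 2, abandoning it if a step fails or the depth exceeds $\Lambda$. Solve the LP with distance $4d_T$, and round by Theorem 1. Return the best labeling found.

One of the guesses is admissible and at most $2\min\{\beta^\circ,C\alpha^\circ\}$. For that guess, given $T$, the expected cost is at most the LP value. This value is at most $\mathrm{asg}(g)+4\sum w(u,v)d_T(g(u),g(v))$. Now take the expectation over $T$. □

### 5.2 Hardness of Approximation

We adapt the reductions of Manokaran, Naor, Raghavendra, and Schwartz [18] and of Ene, Vondrák, and Wu [7]. We give the argument because we need to keep $d$ fixed and to track the two costs separately. A proof of the UGC has recently been claimed (see [4]); we keep it as a hypothesis.

A unique game is a biregular bipartite graph with a permutation $\sigma_{ab}$ of $[n]$ on each edge. An assignment $\psi$ satisfies the edge if $\sigma_{ab}(\psi(a))=\psi(b)$. The UGC states that for each $\zeta>0$ there is an $n$ for which it is NP-hard to distinguish games of value at least $1-\zeta$ from games of value at most $\zeta$.

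We use the Majority Is Stablest theorem [19] in the following form, obtained by combining it with the standard estimate for the noise sensitivity of a Gaussian half-space. Fix a finite probability space $(\Omega,\mu)$ and $0<\eta<1$. Let $z\sim\mu^n$, and obtain $z'$ by resampling each coordinate with probability $\eta$. There are $r$ and $\tau>0$, independent of $n$, such that every $F:\Omega^n\to[0,1]$ with mean $p$ and all degree-$r$ influences at most $\tau$ satisfies

$$\mathbf E[F(z)(1-F(z'))]\ge c_1\sqrt\eta\,p(1-p)-\eta,\tag{10}$$

where $c_1>0$ is an absolute constant.

**Theorem 5** *Assume the UGC, and fix a rational distance function $d$. It is NP-hard to approximate labeling with distance $d$ within any ratio less than $\alpha(d)$. For any $\Gamma<\beta(d)$, it is NP-hard to find $f$ with $Q(f)\le\mathrm{asg}(g)+\Gamma\,\mathrm{sep}(g)$ for all $g$.*

**Proof.** Fix an instance $\mathcal I$ and an LP solution $X$ witnessing that the relevant gap exceeds the given ratio. We may assume that all data are finite and rational. It suffices to show, for each $\varepsilon>0$, that it is hard to distinguish the following two kinds of instances:

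- those with a labeling $g$ such that $\mathrm{asg}(g)\le\mathrm{asg}(X)$ and $\mathrm{sep}(g)\le\mathrm{sep}(X)+\varepsilon$;
- those whose optimum is at least $\mathrm{OPT}(\mathcal I)-\varepsilon$.

Implicit constants below depend only on $\mathcal I$, $X$ and $d$. We choose $\eta$ small, and then $\zeta$ much smaller.

Given a game, create an object $(u,a,z)$ for each object $u$ of $\mathcal I$, each left vertex $a$, and each $z\in(\operatorname{supp}\mu_u)^n$. Pick a random right vertex $b$ and two independent random neighbors $a,a'$. For a labeling $f$, write $f_u(z)=f(u,a,z\circ\sigma_{ab})$ and $f'_u(z)=f(u,a',z\circ\sigma_{a'b})$. The cost of $f$ is the expectation of the sum of these terms:

- $c(u,f_u(z))$ for each $u$, with $z\sim\mu_u^n$;
- $w(u,v)\,d(f_u(z),f'_v(z'))$ for each edge, with $(z,z')\sim\pi_{uv}^n$;
- $\eta^{-3/4}d(f_u(z),f'_u(z'))$ for each $u$, with $z\sim\mu_u^n$ and $z'$ resampled as in (10).

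Suppose $\psi$ satisfies a $1-\zeta$ fraction of the game, and put $g(u,a,z)=z_{\psi(a)}$. Then $\mathrm{asg}(g)=\mathrm{asg}(X)$ and $\mathrm{sep}(g)\le\mathrm{sep}(X)+O(\eta^{1/4}+\zeta\eta^{-3/4})$.

Suppose the game has value at most $\zeta$, and let $f$ have cost at most $\mathrm{OPT}(\mathcal I)$. Put $F_{u,b,x}(z)=\mathbf{Pr}_a[f_u(z)=x]$, and let $p_{u,b,x}$ be its mean. Influence decoding [11] shows that for all but an $\eta$ fraction of the vertices $b$, none of these functions has a degree-$r$ influence above $\tau$. Indeed, such an influence at $b$ gives an influence of at least $\tau/2$ at a $\tau/2$ fraction of its neighbors. Each neighbor has a bounded number of such coordinates, so a random choice among them would satisfy more than a $\zeta$ fraction of the game.

The third kind of term gives $\mathbf{Pr}[f_u(z)\ne f'_u(z')]=O(\eta^{3/4})$. By (10),

$$\mathbf E_b\sum_xp_{u,b,x}(1-p_{u,b,x})=O(\eta^{1/4}).$$

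Let $g_b(u)$ be a label $x$ that maximizes $p_{u,b,x}$. Then $f_u(z)=g_b(u)$ except with probability $O(\eta^{1/4})$. The cost of $f$ is therefore at least $\mathbf E_b[Q(g_b)]-O(\eta^{1/4})\ge\mathrm{OPT}(\mathcal I)-O(\eta^{1/4})$. □

### 5.3 The Role of the Relaxed Triangle Inequality

The factor $C$ cannot be removed from Theorem 3. Take labels $0,1,2,3$, with $d(0,i)=1$ and $d(i,j)=\Phi$ for distinct $i,j\ge1$. Each of the six moves

$$(1,2)\to(0,2)\to(3,2)\to(3,0)\to(3,1)\to(0,1)\to(2,1)$$

costs $1/\Phi$. By case (A) in the proof of Lemma 2.2, each changes the index with probability at most $2\beta^\circ/\Phi$. Hence $4\,\mathrm{pq}\ge\beta^\circ\ge\Phi/12$.

On the other hand, $\alpha\le8$. Apply threshold rounding to the orders $(1,0,2,3)$ and $(1,2,0,3)$ with the same threshold. Output 0 if either rounding does. Otherwise the two roundings agree, and we output their common label. The expected assignment cost at most doubles. The ends of an edge receive different labels with probability at most 6 times the LP mass of distinct pairs. They receive different nonzero labels with probability at most twice the LP mass of such pairs; to see this, apply the inequality of Section 3 to the interval from 1 to 2 in the first order and from 2 to 3 in the second.

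Thus, without a relaxed triangle inequality, a rounding can gain by increasing the assignment cost. We leave open a description of the ordinary integrality gap in that setting. It would also be interesting to find the smallest exponent in Theorem 3, and to decide whether the dependence on $\Phi$ is needed.
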